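# Fast-Forwarding Gradient and Primal Dual Iterations, and the Round Complexity of Reproducible Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that $N$ steps of gradient descent on smooth convex functions, with step size at most $1/L_f$, can be reproduced to relative accuracy $\delta$ in $O(\sqrt{N\ln(N/\delta)})$ rounds of simultaneous gradient calls. The functions may change from step to step. The construction also applies to a primal dual method for bilinear saddle point problems with a smooth primal component and a strongly convex dual component. We use it to find an $\varepsilon$-solution that moves by at most $M\delta$ when the starting point moves by $\delta$. Let $R$ bound the distance to a solution, $\kappa=L_fR^2/\varepsilon\ge3$, $\chi=\|A\|^2R^2/(\mu_g\varepsilon)$, $M\ge4$ and $\delta\le R/(\kappa+\chi)$. Then $O(\sqrt\chi+\mathcal N)$ rounds suffice, where
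$$\mathcal N=\sqrt\kappa+\min\left\{\frac{\kappa}{\ln M},\ \sqrt{\frac{\kappa\ln(R/\delta)}{\ln M}}\right\}.$$
Conversely, in high dimension every randomized method with a dimension-independent number of calls per round needs $\Omega(\mathcal N)$ rounds. The bounds match for smooth convex minimization and whenever $\|A\|^2/\mu_g\le L_f$. The savings are in rounds, not in the total number of calls.

**Keywords:** saddle point problem, strongly convex component, full acceleration, reproducibility, parallel-in-time method, lower complexity bound.

**Mathematics Subject Classification:** 90C25, 90C47, 90C60, 65Y05

## 1 Introduction

### 1.1 Saddle Point Problem and Reproducibility

The problem studied here is
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\max_y\,\{L(x,y)=f(x)+\langle Ax,y\rangle-g(y)\}. \tag{1.1}$$
The primal component $f$ is convex and $L_f$-smooth, meaning that its gradient is $L_f$-Lipschitz. The dual component $g$ is closed, proper and $\mu_g$-strongly convex with $\mu_g>0$. The maximizer $y(x)$ is then $\|A\|/\mu_g$-Lipschitz, and $F$ is $(L_f+\|A\|^2/\mu_g)$-smooth. We assume that $F$ attains its minimum $F^*$. Deblurring with smoothed total variation has this form, and $A=0$ gives smooth convex minimization.

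An *oracle call* returns one of the following: the pair $(f(x),\nabla f(x))$, a product with $A$ or $A^T$, or the minimizer of $g(y)-\langle c,y\rangle+s\|y\|^2$ for given $c$ and $s\ge0$. A *round* is a batch of calls whose arguments depend measurably on the starting point, a random seed and the answers of earlier rounds. Other computation is not counted.

A method is **$(\varepsilon,\delta,M)$-reproducible** if the following holds for every instance and all starting points $x_0,x_0'$ within distance $R$ of the solution set with $\|x_0-x_0'\|\le\delta$. With probability at least $1/2$ over a seed shared by the two runs, both outputs satisfy $F-F^*\le\varepsilon$ and they lie within $M\delta$ of each other. All parameters are known to the method. Throughout,
$$\kappa=\frac{L_fR^2}{\varepsilon},\qquad \chi=\frac{\|A\|^2R^2}{\mu_g\varepsilon},\qquad \ell=\ln\frac R\delta,\qquad \mathcal N=\sqrt\kappa+\min\left\{\frac\kappa{\ln M},\sqrt{\frac{\kappa\ell}{\ln M}}\right\}. \tag{1.2}$$

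We often use the standard inequality for a convex $L$-smooth function $h$,
$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac1{2L}\|\nabla h(x')-\nabla h(x)\|^2. \tag{1.3}$$
It implies cocoercivity of $\nabla h$ and $\|\nabla h\|^2\le2L(h-\min h)$. Together with smoothness, the latter gives
$$h(x')-\min h\le2\,(h(x)-\min h)+L\|x'-x\|^2. \tag{1.4}$$

### 1.2 Recent Advances in Acceleration and Stability

Chambolle and Pock [3] and Xu [2] accelerate primal dual methods through a strongly convex component. Xie and Shi [1] obtain the rate $O(1/k^2)$ for (1.1) in two ways. Their exact method EDPD uses the proximal map of $f$. Their linearized method LDPD uses only $\nabla f$ and relies on Nesterov's multi-step scheme [4]. That scheme also remains effective when a monotone operator is added to the gradient; see Chen, Lan and Ouyang [5] and, recently, Lee, Ryu and Yun [6].

Attia and Koren [7] showed that Nesterov's method can amplify a change of starting point exponentially. A similar effect for mirror descent appears in [8]. Both results concern particular methods. Ahn et al. [9] introduced reproducibility in optimization and conjectured that optimal reproducibility costs $\Omega(\kappa)$ gradients. Zhang, Yang, Karbasi and He [10] disproved this. By solving a regularized problem accurately, they reach $M=2$ with $O(\ell\sqrt\kappa)$ sequential gradients when $A=0$ and $\delta\le R/\kappa$. They leave the removal of the logarithm to future work. The parallel question for uniform stability is raised in [11].

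For a quadratic objective, $N$ gradient steps can be approximated by a matrix polynomial of degree $O(\sqrt{N\ln(1/\delta)})$ [12, 13]. For nonlinear dynamics, parallel Picard iteration [14, 15] works on short time windows, and its number of rounds grows linearly with the time horizon. Simultaneous calls do not improve the usual high-dimensional rates of convex optimization [18].

### 1.3 Motivation and Contribution

Xie and Shi remark that acceleration through a strongly convex component can apparently do without Nesterov's scheme. The distinction has a concrete consequence: with the exact treatment of $f$, the accelerated iteration depends on its starting point in a Lipschitz way (Lemma 3.1). We therefore ask whether gradients of $f$ can reproduce the trajectory of the exact method at accelerated speed. They can, if the multi-step scheme is applied to the whole trajectory, regarded as one unknown.

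*The results are the following.*

(1) **Fast-forwarding** (Theorem 2.2 and Corollary 4.2). The square-root speedup known for quadratics holds for gradient descent on arbitrary time-varying smooth convex functions, with step size at most $1/L_f$. Its order is optimal for relative accuracy at most $1/N$.

(2) **Reproducible acceleration** (Theorem 3.1). For $\kappa\ge3$, $M\ge4$ and $\delta\le R/(\kappa+\chi)$, a deterministic method uses $O(\sqrt\chi+\mathcal N)$ rounds of $O(\sqrt\chi+\ell)$ calls each. For constant $M$, the factor $\ell$ of [10] becomes $\sqrt\ell$ in the number of rounds, and the coupling term carries no logarithm.

(3) **Lower bound** (Theorem 4.1). For $M\ge2$ and $\delta\le R/\kappa$, every randomized method with a dimension-independent number of calls per round needs $\Omega(\mathcal N)$ rounds in high dimension. No span, continuity or boundedness assumption is made. The bound covers sequential methods, so the logarithm in [10] cannot be removed entirely.

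### 1.4 Paper Layout

Section 2 gives the fast-forward method. Section 3 builds a staged primal dual method and fast-forwards it. Section 4 proves the lower bound. Section 5 treats image deblurring, and Section 6 lists what remains open.

## 2 Fast-Forward Method (FF)

### 2.1 Iteration of FF

We separate an algorithm from the gradients supplied to it. A *causal scheme* is a map $\Psi$ from inputs $a=(a_1,\dots,a_N)$ to points $z=(z_1,\dots,z_N)$ of the form
$$z_i=\psi_i(a_1,\dots,a_{i-1})-\gamma_ia_i,\qquad\gamma_i\ge0 .$$
Let $f_1,\dots,f_N$ be convex and $L_f$-smooth. The *true trajectory* is the solution of $z^\circ=\Psi(a^\circ)$, $a_i^\circ=\nabla f_i(z_i^\circ)$. It exists and is unique, since step $i$ is explicit if $\gamma_i=0$ and is a proximal step otherwise.

For weights $w_i>0$ put $\langle a,z\rangle_w=\sum_iw_i\langle a_i,z_i\rangle$. We call the scheme *$\mu$-dissipative* if, for all $a,a'$,
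$$\langle a-a',\Psi a-\Psi a'\rangle_w\le-\mu\|\Psi a-\Psi a'\|_w^2+\tfrac1{2L_f}\|a-a'\|_w^2. \tag{2.1}$$
We will obtain (2.1) from weights that decay exponentially in time, a device due to Bielecki [16].

Choose $\theta\in(0,1)$, $\beta=2L_f\theta$ and an initial trajectory $\bar z^0=z^0$.

---
**For** $j=0,\dots,K-1$ and $i=1,\dots,N$
$$\hat z_i^j=(1-\theta)\bar z_i^j+\theta z_i^j, \tag{2.2}$$
$$a_i^{j+1}=\nabla f_i(\hat z_i^j)+\beta(z_i^{j+1}-z_i^j),\qquad z_i^{j+1}=\psi_i(a_1^{j+1},\dots,a_{i-1}^{j+1})-\gamma_ia_i^{j+1}, \tag{2.3}$$
$$\bar z_i^{j+1}=(1-\theta)\bar z_i^j+\theta z_i^{j+1}. \tag{2.4}$$
**End For**

---

Solving (2.3) takes one division by $1+\gamma_i\beta$. One value of $j$ is called a *sweep*. All $N$ gradient arguments of a sweep are known before it starts, so they form one round.

### 2.2 Convergence Analysis for FF

The proof adapts the analysis of accelerated methods for a gradient plus a monotone operator [5]. An additional estimate absorbs the last term of (2.1).

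**Theorem 2.1.** *Suppose (2.1) holds, $0<\theta\le1/32$ and $L_f\theta^2\le\mu$. Then*
$$\|z^K-z^\circ\|_w\le\theta^{-1}e^{-\theta K/4}\,\|z^0-z^\circ\|_w .$$

*Proof.* All inner products, norms and gradients on trajectories are weighted. The function
$$h(z)=\sum_iw_i\big[f_i(z_i)-f_i(z_i^\circ)\big]-\langle a^\circ,z-z^\circ\rangle$$
is convex and $L_f$-smooth, with minimum $0$ at $z^\circ$. Its gradient has components $\nabla f_i(z_i)-a_i^\circ$. Drop the index $j$, write $+$ for $j+1$, and set
$$e=\nabla h(\hat z),\qquad q=z^+-z,\qquad b=a^+-a^\circ=e+\beta q .$$
We have
$$\theta q=\bar z^+-\hat z=(1-\theta)(\bar z-\hat z)+\theta(z^\circ-\hat z)+\theta(z^+-z^\circ).$$
Use smoothness between $\hat z$ and $\bar z^+$, convexity between $\hat z$ and $\bar z$, and (1.3) between $\hat z$ and $z^\circ$. This gives
$$h(\bar z^+)\le(1-\theta)h(\bar z)+\theta\Big[\langle e,z^+-z^\circ\rangle-\frac{\|e\|^2}{2L_f}+\frac\beta4\|q\|^2\Big]. \tag{2.5}$$
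By (2.1) and $e=b-\beta q$,
$$\langle e,z^+-z^\circ\rangle\le-\mu\|z^+-z^\circ\|^2+\frac{\|b\|^2}{2L_f}+\frac\beta2\big(\|z-z^\circ\|^2-\|z^+-z^\circ\|^2-\|q\|^2\big). \tag{2.6}$$

We bound $\|b\|^2$ in two ways. Young's inequality gives $\|b\|^2\le\frac87\|e\|^2+8\beta^2\|q\|^2$. Since $\|b-\nabla h(\bar z^+)\|\le\frac32\beta\|q\|$, also $\|b\|^2\le4L_fh(\bar z^+)+\frac92\beta^2\|q\|^2$. Averaging with weights $7/8$ and $1/8$ yields
$$\frac{\|b\|^2-\|e\|^2}{2L_f}\le\frac14h(\bar z^+)+8\theta\beta\|q\|^2\le\frac14h(\bar z^+)+\frac\beta4\|q\|^2. \tag{2.7}$$
When (2.5)–(2.7) are combined, the terms in $\|q\|^2$ cancel:
$$(1-\tfrac\theta4)h(\bar z^+)+(1+\theta)L_f\theta^2\|z^+-z^\circ\|^2\le(1-\theta)h(\bar z)+L_f\theta^2\|z-z^\circ\|^2 .$$
Call the right side $V_j$. The left side is at least $(1+\frac34\theta)V_{j+1}\ge e^{\theta/2}V_{j+1}$. Finally, $V_0\le L_f\|z^0-z^\circ\|^2$. $\square$

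### 2.3 Fast-Forwarding Gradient Descent

**Theorem 2.2.** *Let $f_i$ be convex and $L_f$-smooth, let $J_i$ be known nonexpansive maps, and let*
$$x_{i+1}=J_i\big(x_i-\eta\nabla f_i(x_i)\big),\qquad i=1,\dots,N,\qquad0<\eta\le1/L_f .$$
*Put $T=L_f\eta N$. With $K\ge1$ rounds of $N$ gradient calls, FF computes points $z_i^K$ such that*
$$\max_{i\le N}\|z_i^K-x_i\|\le32N^{3/2}\exp\Big(-\min\Big\{\frac{K^2}{64T},\frac K{256}\Big\}\Big)\max_{i\le N}\|x_i-x_1\| .$$

*Proof.* Use the scheme $z_1=x_1$, $z_{i+1}=J_i(z_i-\eta a_i)$, with
$$\theta=\min\{K/(8T),1/32\},\qquad\mu=L_f\theta^2,\qquad w_i=e^{-2\mu\eta i},\qquad z_i^0=x_1 .$$
Let $\Delta$ denote the difference of two runs. Nonexpansiveness gives
$$2\eta\langle\Delta a_i,\Delta z_i\rangle-\eta^2\|\Delta a_i\|^2\le\|\Delta z_i\|^2-\|\Delta z_{i+1}\|^2 .$$
Multiply by $w_i$ and sum. Since $\Delta z_1=0$ and $w_{i-1}\ge(1+2\mu\eta)w_i$, the right side sums to at most $-2\mu\eta\|\Delta z\|_w^2$. This proves (2.1).

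All weights lie in $[e^{-2\theta^2T},1]$. Theorem 2.1 therefore bounds the error by $\sqrt N\,\theta^{-1}e^{\theta^2T-\theta K/4}\max_i\|x_i-x_1\|$. It remains to use $\theta^2T\le\theta K/8$ and $\theta^{-1}\le32N$. $\square$

**Remark 2.1.** The theorem covers stochastic gradient descent on smooth convex losses with samples drawn in advance. With $J_i(x)=x+\sqrt{2\eta}\,\xi_i$, it covers each path of the unadjusted Langevin algorithm. When the $J_i$ are translations, a sweep is a linear recurrence with scalar coefficients, so its arithmetic also parallelizes by prefix sums.

## 3 Staged Primal Dual Method (SDPD)

### 3.1 Iteration of SDPD

Fix $n\ge1$ and $\eta>0$ with
$$\eta\|A\|^2\le\mu_g/4. \tag{3.1}$$
Put $\eta_t=t\eta$, $H_t=\eta t(t+1)/2$ and $H=H_n$. A *stage* receives a point $u$ and inputs $a_1,\dots,a_n$. It starts from $v_1=u$ and $y_1=y(u)$.

---
**For** $t=1,\dots,n$
$$x_{t+1}=v_t-\eta_t(a_t+A^Ty_t), \tag{3.2}$$
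$$y_{t+1}=\arg\min_y\ g(y)-\langle Ax_{t+1},y\rangle+\tfrac{\mu_g(t-1)}4\|y-y_t\|^2, \tag{3.3}$$
$$v_{t+1}=v_t-\eta_t(a_t+A^Ty_{t+1}). \tag{3.4}$$
**End For**

---

The stage returns $p=H^{-1}\sum_t\eta_tx_{t+1}$ and $v=v_{n+1}$. There are two versions.

- The *exact* version takes $a_t=\nabla f(x_{t+1})$. Eliminating $v_t$ gives the EDPD iteration of [1] with extrapolation parameter $(t-1)/t$.
- The *linearized* version takes $a_t=\nabla f(v_t)$ and requires $\eta_nL_f\le1/2$. It has the predictor-corrector form of [19].

SDPD runs $m$ stages from $u_1=p_0=x_0$. Stage $s$ maps $u_s$ to $(p_s,v^s)$, and
$$u_{s+1}=\frac{(s+1)v^s+s\,p_s-(s-1)p_{s-1}}{s+2}. \tag{3.5}$$
The output is $p_m$. This outer loop is of the accelerated proximal extragradient type [20].

### 3.2 Preliminary Results

Write $d_t=v_t-x_{t+1}$. For two runs of a stage, with differences denoted by $\Delta$, define
$$D_1=\tfrac32\|\Delta u\|^2,\qquad D_t=\|\Delta v_t\|^2+\mu_gH_{t-1}\|\Delta y_t\|^2\quad(t\ge2).$$

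**Lemma 3.1.** *(a) In both versions, for every $x$,*
$$2H\,(F(p)-F(x))\le\|u-x\|^2-\|v-x\|^2. \tag{3.6}$$
*(b) For two runs with arbitrary starting points and inputs,*
$$2\eta_t\langle\Delta a_t,\Delta x_{t+1}\rangle+\tfrac78\|\Delta d_t\|^2\le D_t-D_{t+1}. \tag{3.7}$$
*(c) In both versions, $p$ and $v$ are $3$-Lipschitz functions of $u$.*

*Proof.* By (3.3), $b_t=Ax_{t+1}-\frac{\mu_g(t-1)}2(y_{t+1}-y_t)$ belongs to $\partial g(y_{t+1})$. Expanding $2\langle v_t-v_{t+1},x_{t+1}-x\rangle$ and $2\langle y_t-y_{t+1},y_{t+1}-y\rangle$ into squares gives
$$\begin{aligned}&2\eta_t\big[\langle a_t+A^Ty_{t+1},x_{t+1}-x\rangle+\langle b_t-Ax_{t+1},y_{t+1}-y\rangle\big]\\&\quad=\|v_t-x\|^2-\|v_{t+1}-x\|^2+\mu_gH_{t-1}\big(\|y_t-y\|^2-\|y_{t+1}-y\|^2\big)-\|d_t\|^2+r_t,\end{aligned} \tag{3.8}$$
where
$$r_t=\eta_t^2\|A^T(y_{t+1}-y_t)\|^2-\mu_gH_{t-1}\|y_{t+1}-y_t\|^2 .$$
By (3.1), $r_t\le0$ for $t\ge2$.

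(a) Since $y_1=y(u)$ and $y_2=y(x_2)$, we have $r_1\le\|d_1\|^2/16$. Strong convexity gives
$$g(y_{t+1})-g(y)\le\langle b_t,y_{t+1}-y\rangle-\tfrac{\mu_g}2\|y_{t+1}-y\|^2 .$$
In both versions,
$$2\eta_t\,(f(x_{t+1})-f(x))\le2\eta_t\langle a_t,x_{t+1}-x\rangle+\tfrac12\|d_t\|^2 .$$
With $E_t=\|v_t-x\|^2+\mu_gH_{t-1}\|y_t-y\|^2$, identity (3.8) now gives
$$2\eta_t\,[L(x_{t+1},y)-L(x,y_{t+1})]\le E_t-E_{t+1}.$$
Sum over $t$ and take $y=y(p)$. Then $H_0=0$, Jensen's inequality and $L(x,\cdot)\le F(x)$ yield (3.6).

(b) Identity (3.8) uses only linear relations. It therefore holds for the differences, with $x=0$ and $y=0$. The coupling terms cancel, and $\langle\Delta b_t,\Delta y_{t+1}\rangle\ge\mu_g\|\Delta y_{t+1}\|^2$. This proves (3.7) for $t\ge2$. For $t=1$ the remainder is at most
$$\tfrac1{16}(\|\Delta x_2\|+\|\Delta u\|)^2\le\tfrac18\|\Delta d_1\|^2+\tfrac12\|\Delta u\|^2,$$
which is covered by the definition of $D_1$.

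(c) In the exact version, $\langle\Delta a_t,\Delta x_{t+1}\rangle\ge0$. In the linearized version, cocoercivity gives
$$\langle\Delta a_t,\Delta v_t-\Delta d_t\rangle\ge-\tfrac{L_f}4\|\Delta d_t\|^2 .$$
In both cases (3.7) implies $D_{t+1}+\frac12\|\Delta d_t\|^2\le D_t$. Hence $\|\Delta v_t\|\le\sqrt{3/2}\,\|\Delta u\|$ and $\|\Delta d_t\|\le\sqrt3\,\|\Delta u\|$. It follows that $\|\Delta x_{t+1}\|\le3\|\Delta u\|$. $\square$

**Proposition 3.1.** *In both versions, $p_m$ is a $3\cdot9^{m-1}$-Lipschitz function of $x_0$. For every minimizer $x^*$,*
$$F(p_m)-F^*\le\frac{2\|x_0-x^*\|^2}{Hm^2}.$$

*Proof.* The coefficients in (3.5) have modulus at most one. Lemma 3.1(c) and induction give $\|\Delta u_s\|\le9^{s-1}\|\Delta x_0\|$, and the first claim follows.

Let $\theta_s=2/(s+1)$, and define $q_{s-1}$ by $u_s=(1-\theta_s)p_{s-1}+\theta_sq_{s-1}$. Then $q_0=x_0$, and (3.5) says $v^s=(1-\theta_s)p_{s-1}+\theta_sq_s$. Put $e_s=F(p_s)-F^*$ and apply (3.6) at $x=(1-\theta_s)p_{s-1}+\theta_sx^*$:
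$$2H\,[e_s-(1-\theta_s)e_{s-1}]\le\theta_s^2\big(\|q_{s-1}-x^*\|^2-\|q_s-x^*\|^2\big).$$
Divide by $\theta_s^2$ and sum, using $\theta_1=1$ and $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$. $\square$

For fixed $x_0$, SDPD with free inputs is a causal scheme of length $mn$. Its point $z_{s,t}$ is the point $x_{t+1}$ of stage $s$. Its true trajectory is the run of the exact version.

**Proposition 3.2.** *Let $\sigma H\ge1$ and $\sigma\eta_n\le1/5$. Put $\omega=e^{-4\sigma H}$, $\nu=\omega/9$ and $w_{s,t}=\nu^{s-1}\eta_te^{-4\sigma H_t}$. Any two runs of SDPD with arbitrary inputs satisfy*
$$\langle\Delta a,\Delta z\rangle_w+\frac\sigma2\|\Delta z\|_w^2\le\frac34\|\Delta x_0\|^2. \tag{3.9}$$
*In particular, the scheme is $\sigma/2$-dissipative.*

*Proof.* Within one stage, $\|\Delta x_{t+1}\|^2\le2D_t+2\|\Delta d_t\|^2$. So (3.7) gives
$$2\eta_t\big(\langle\Delta a_t,\Delta x_{t+1}\rangle+\sigma\|\Delta x_{t+1}\|^2\big)\le e^{4\sigma\eta_t}D_t-D_{t+1}.$$
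After multiplication by $e^{-4\sigma H_t}$, the right side telescopes. Jensen's inequality and $\sigma H\ge1$ give
$$\sigma\sum_t\eta_te^{-4\sigma H_t}\|\Delta x_{t+1}\|^2\ge\omega\|\Delta p_s\|^2 .$$
With $B_s=\|\Delta v^s\|^2+\|\Delta p_s\|^2$, we obtain
$$2\sum_t\eta_te^{-4\sigma H_t}\Big(\langle\Delta a_t,\Delta x_{t+1}\rangle+\frac\sigma2\|\Delta x_{t+1}\|^2\Big)\le\frac32\|\Delta u_s\|^2-\omega B_s. \tag{3.10}$$
By (3.5), $\|\Delta u_{s+1}\|^2\le3(B_s+B_{s-1})$ with $B_0=0$. Multiply (3.10) by $\nu^{s-1}$ and sum over $s$. The coefficient of $B_s$ is at most $\nu^{s-1}(-\omega+\frac92\nu+\frac92\nu^2)\le0$. $\square$

### 3.3 Reproducible Acceleration with a Strongly Convex Dual Component

**Theorem 3.1.** *Let $\kappa\ge3$, $M\ge4$ and $0<\delta\le R/(\kappa+\chi)$. There is a deterministic $(\varepsilon,\delta,M)$-reproducible method for (1.1) with $O(\sqrt\chi+\mathcal N)$ rounds and $O(\sqrt\chi+\ell)$ calls per round. The constants are absolute.*

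*Proof.* Note that $\ell\ge\ln\kappa>1$. Choose
$$m=\big\lfloor\min\{1+\log_9(M/4),\ \ell,\ \sqrt\kappa\}\big\rfloor,\qquad H=\frac{8R^2}{\varepsilon m^2},\qquad\eta=\frac{2H}{n(n+1)} .$$
Condition (3.1) holds if $mn\ge8\sqrt\chi$. By Proposition 3.1, $F(p_m)-F^*\le\varepsilon/4$ and $p_m$ is $(M-1)$-Lipschitz in $x_0$. The choice of $m$ gives $\min\{\kappa/m,\sqrt{\kappa\ell/m}\}=O(\mathcal N)$.

*Case $\ell m>\kappa$.* Run the linearized version with $n=\lceil\max\{8\sqrt\chi/m,\ 32\kappa/m^2\}\rceil$. Then $\eta_nL_f\le1/2$. The run takes $O(mn)=O(\sqrt\chi+\kappa/m)$ sequential calls, and $\kappa/m<\sqrt{\kappa\ell/m}$.

*Case $\ell m\le\kappa$.* Apply FF to the causal scheme, with $z^0$ constant and equal to $x_0$, and
$$n=\Big\lceil\frac{\max\{8\sqrt\chi,10\ell\}}m\Big\rceil,\quad\sigma=\frac\ell{mH},\quad\theta=\frac1{32}\sqrt{\frac{\ell m}\kappa},\quad K=\Big\lceil\frac{44\ell}\theta\Big\rceil .$$
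Then $\sigma H\ge1$, $\sigma\eta_n\le1/5$, $\theta\le1/32$ and $L_f\theta^2\le\sigma/2$. So Proposition 3.2 and Theorem 2.1 apply. Return $\tilde p=H^{-1}\sum_t\eta_tz^K_{m,t}$.

We first bound the initial error. The exact run from a nearest minimizer $x^*$ is constant. Comparing it with $z^\circ$ through (3.9) and monotonicity of $\nabla f$ gives $\|z^\circ-x^*\|_w^2\le\frac32HR^2$. The weights sum to at most $\frac98H$. Hence $\|z^0-z^\circ\|_w\le3R\sqrt H$.

Next, $w_{m,t}\ge9^{1-m}e^{-4\ell}\eta_t$. Jensen's inequality and Theorem 2.1 give
$$\|\tilde p-p_m\|\le3^me^{2\ell}\,\theta^{-1}e^{-\theta K/4}R\le32e^{-6\ell}R\le\delta/2,$$
where we used $m\le\ell$ and $\theta^{-1}\le32\sqrt\kappa\le32e^\ell$. Two outputs therefore differ by at most $(M-1)\delta+\delta$. By (1.4),
$$F(\tilde p)-F^*\le\frac\varepsilon2+\frac{\varepsilon(\kappa+\chi)\delta^2}{4R^2}\le\varepsilon .$$

It remains to count rounds, including the calls to $A$, $A^T$ and $g$. Number the $mn$ steps by $i$. Step $i$ of sweep $j$ makes $O(1)$ calls. It needs only the earlier steps of sweep $j$ and step $i$ of sweep $j-1$. All steps with the same value of $i+j$ can thus run together. This gives $O(K+mn)$ rounds of $O(mn)$ calls. Here $mn=O(\sqrt\chi+\ell)$, $K=O(\sqrt{\kappa\ell/m})$ and $\ell\le\sqrt{\kappa\ell/m}$. $\square$

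## 4 Lower Bound for All Methods

Take $A=0$ and $g(y)=\mu_g\|y\|^2/2$, so that $F=f$. We place two isometric copies of a hard quadratic inside one smooth convex function. Their starting points are $\delta$ apart, while the accurate points reachable in $k$ rounds are much farther apart. The polynomial description of reachable points is classical [23]. Random rotations and dead zones against randomized methods follow [17, 18].

Fix integers $k\ge l\ge1$ and $1\le m\le4l$. In this section $n=k+2$, and $R=1$ until we rescale.

### 4.1 Preliminary Results on Polynomials

Let $\mathcal P_j$ be the real polynomials in $\lambda$ of degree at most $j$, and let $\mathcal P=\mathcal P_{k+1}$. Set
$$r=\frac{l^2}{4n^2},\qquad\alpha=\frac l{1152\,mn^2},\qquad\lambda_j=(2j-1)^2\alpha,\qquad\omega_j=\sin^2\frac{(2j-1)\pi}{4n}.$$
Let $\rho$ be the measure on $(0,1]$ with mass $\alpha/4$ at each of $\lambda_1,\dots,\lambda_m$, plus mass $1/(10n^2)$ at each of $\omega_1,\dots,\omega_n$. On $\mathcal P$ define
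$$\langle p,q\rangle=\int\frac{pq}\lambda\,d\rho,\qquad\phi_0(p)=\frac12\int p^2d\rho .$$
Then $\phi_0$ is positive definite, $\phi_0(p)\le\frac12\|p\|^2$, and $\nabla\phi_0(p)=\lambda p$ for $p\in\mathcal P_k$. Since $\omega_j\ge(2j-1)^2/(4n^2)$, we have $\|1\|^2\le(\frac14+\frac25)\frac{\pi^2}8<1$.

A second inner product lives on the circle $|z-r|=r$. With $G_p(w)=p(r(1-w))$, $N=4l$ and $a=1-1/N$, put
$$[p,q]=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(G_p\overline{G_q}\big)(e^{it})\,\frac{1-a^2}{|1-ae^{it}|^2}\,dt,\qquad[p]=[p,p]^{1/2}.$$
The weight is a Poisson kernel, so $[1]=1$. On this circle $|z|^2=2r\operatorname{Re}z$ and $|2-z|\le2$. As $r\le1/4$,
$$[\lambda p,p]\ge2[\lambda p]^2,\qquad[(2-\lambda)p]\le2[p]. \tag{4.1}$$

**Lemma 4.1.** *Let $p\in\mathcal P$.*

*(a) $|p(z)|^2\le40n^2e^{4l}\phi_0(p)$ for $|z|\le4r$. The same bound holds for $[p]^2$.*

*(b) If $p(0)=1$ and $\phi_0(p)\le\alpha/64$, then $[p]\ge e^m/6-1$. For $(l,m)=(1,4)$ no such $p$ exists.*

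*Proof.* (a) The function $p(\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree at most $n-1$. Apply the discrete Parseval identity at the $2n$ equally spaced points $\pm(2j-1)\pi/(2n)$. The squared moduli of the coefficients sum to
$$n^{-1}\sum_jp(\omega_j)^2\le20n\,\phi_0(p).$$
If $z=\sin^2(\vartheta/2)$ and $|z|\le4r$, then $|\operatorname{Im}\vartheta|\le2\sqrt{|z|}\le2l/n$. Cauchy–Schwarz over the fewer than $2n$ coefficients gives the claim.

(b) By (a), $|G_p|\le\sqrt l\,e^{2l}$ on $|w|\le3$. Let $\tilde G$ be the Taylor polynomial of $G_p$ of degree $N$ at $0$. Cauchy's estimates give
$$|G_p-\tilde G|\le\sqrt l\,e^{2l}2^{-N}\le1\qquad(|w|\le3/2).$$

Put $B=[p]+1$ and expand $\tilde G(w)/(1-aw)=\sum_jb_jw^j$. Parseval's identity gives $(1-a^2)\sum_jb_j^2\le B^2$. Moreover, $b_j=a^{j-N}b_N$ for $j\ge N$. Hence $|b_N|\le B$ and $\sum_{j<N}|b_j|\le NB$. Also
$$\tilde G(w)=(1-aw)\sum_{j<N}b_jw^j+b_Nw^N .$$
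With $x=N|1-w|$, this gives $|\tilde G(w)|\le(2+x)e^xB\le2e^{2x}B$. Therefore
$$|p(z)|\le3B\,e^{2N|z|/r}\qquad(|z|\le r/2). \tag{4.2}$$

Take $s=36m^2\alpha$. Then $s/r=m/(8l)\le1/2$ and $2Ns/r=m$. Also $s\ge9\lambda_j$ for $j\le m$. The residue theorem and (4.2) give
$$\Big|p(0)-\sum_{j\le m}C_jp(\lambda_j)\Big|=\Big|\frac1{2\pi i}\oint_{|z|=s}\frac{p(z)\,dz}{z\prod_{j\le m}(1-z/\lambda_j)}\Big|\le3Be^m8^{-m}\le3Be^{-m},$$
where $C_j=\prod_{i\le m,\,i\ne j}(1-\lambda_j/\lambda_i)^{-1}$.

Extending this product to all $i\ne j$ increases its modulus. The formula $\cos(\pi x/2)=\prod_i(1-x^2/(2i-1)^2)$ then yields $|C_j|\le4/(\pi(2j-1))$, so $\sum_jC_j^2\le2$. The hypothesis gives $\sum_jp(\lambda_j)^2\le1/8$. Thus $|\sum_jC_jp(\lambda_j)|\le1/2$, and $B\ge e^m/6$.

For $(l,m)=(1,4)$ we would obtain $e^4/6-1\le[p]\le e^2$, which is false. $\square$

### 4.2 Two Copies in One Convex Function

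Assume
$$0<\delta\le\frac{e^{-2l}}{9n}. \tag{4.3}$$
Let $S$ be the positive self-adjoint operator on $\mathcal P$ with $\langle Sp,Sq\rangle=\frac{\delta^2}4[p,q]$. By Lemma 4.1(a),
$$\|Sp\|^2\le\phi_0(p)/8\le\|p\|^2/16. \tag{4.4}$$
Define two isometries from $\mathcal P$ into $\mathcal H=\mathcal P\times\mathcal P$ by
$$U_\pm p=\big((I-S^2)^{1/2}p,\ \pm Sp\big).$$
They satisfy $\langle U_+p,U_-q\rangle=\langle p,q\rangle-\frac{\delta^2}2[p,q]$ and $\|U_+1-U_-1\|=\delta$. Since $I-S^2\succeq S^2$,
$$\|U_+p-U_-q\|^2\ge\|S(p-q)\|^2+\|S(p+q)\|^2=\tfrac{\delta^2}2\big([p]^2+[q]^2\big). \tag{4.5}$$

We next make the quadratic insensitive to small coordinates. For $\tau\ge0$ and a tuple $c$ of at most $n$ Euclidean blocks, define
$$Q_\tau(c)=\max_b\ \langle b,c\rangle-\tfrac12\|b\|^2-\tfrac\tau2\Big(\sum_j\|b_j\|\Big)^2 .$$
This function is convex, $1$-smooth and homogeneous of degree two. Its gradient is the maximizer $b$. Value and gradient are continuous in $(\tau,c)$. Furthermore,
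$$Q_\tau(c)\ge\frac{\|c\|^2}{2(1+\tau n)},\qquad Q_1(c)\ge\frac14\max_j\|c_j\|^2. \tag{4.6}$$
The optimality condition gives $\|b_j\|=(\|c_j\|-\tau\sum_i\|b_i\|)_+$. It implies $(1+\tau)\sum_i\|b_i\|\ge\max_i\|c_i\|$. Hence
$$\|c_j\|\le\frac\tau{1+\tau}\max_i\|c_i\|\quad\Longrightarrow\quad\nabla_jQ_\tau(c)=0. \tag{4.7}$$

Let $\pi_0,\dots,\pi_{k+1}$ be the orthonormal polynomials of $\rho$. Put $c_j(p)=\int p\pi_j\,d\rho$ and $\phi_\tau(p)=Q_\tau(c(p))$. For $\tau=0$ this is the quadratic $\phi_0$. Since $\|c(p)\|\le\|p\|$, each $\phi_\tau$ is $1$-smooth. Also $\nabla c_j=\lambda\pi_j$ for $j\le k$. Define
$$\phi^\pm_\tau(\xi)=\phi_\tau(U_\pm^T\xi),\qquad\mathcal C_\pm=\{U_\pm p+e:\ p\in\mathcal P_k,\ e\in\mathcal H,\ \|e\|\le\tau\|p\|\}.$$

**Lemma 4.2.** *There are $\tau\in(0,1/n]$ and a convex $2$-smooth function $h$ on $\mathcal H$ whose value and gradient agree with those of $\phi_\tau^+$ on $\mathcal C_+$ and with those of $\phi_\tau^-$ on $\mathcal C_-$. Moreover, $0\le h(\xi)\le\|\xi\|^2$.*

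*Proof.* We use the extension theorem of [21, 22]: values and gradients prescribed on a subset of a Euclidean space extend to a convex $L$-smooth function if every ordered pair satisfies (1.3).

Take $L=2$. Pairs within one cone satisfy (1.3) already. By symmetry, it remains to prove on $\mathcal C_+\times\mathcal C_-$ that
$$\Gamma_\tau(\xi,\xi')=\phi_\tau^-(\xi')-\phi_\tau^+(\xi)-\langle\nabla\phi_\tau^+(\xi),\xi'-\xi\rangle-\tfrac14\|\nabla\phi_\tau^-(\xi')-\nabla\phi_\tau^+(\xi)\|^2\ge0 .$$
This inequality and its mirror image also force the prescribed data to agree at common points of the cones.

For $p,q\in\mathcal P_k$ and $v=q-p$, direct expansion gives
$$\Gamma_0(U_+p,U_-q)=\phi_0(v)-\tfrac14\|\lambda v\|^2+\tfrac{\delta^2}4\big(2[\lambda p,p]-[\lambda p]^2+[\lambda p,(2-\lambda)v]\big).$$
Here $\frac14\|\lambda v\|^2\le\frac12\phi_0(v)$. By (4.1), the last bracket is at least
$$3[\lambda p]^2-2[\lambda p][v]\ge2[\lambda p]^2-[v]^2 .$$
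With (4.4), we obtain
$$\Gamma_0(U_+p,U_-q)\ge\tfrac38\phi_0(v)+\tfrac{\delta^2}2[\lambda p]^2 .$$

The right side is positive on the compact set $\|p\|^2+\|q\|^2=1$. By continuity, for small $\tau$ the quantity $\Gamma_\tau(U_+p+e,U_-q+e')$ stays positive there for all $\|e\|,\|e'\|\le\tau$. Homogeneity gives the inequality on the cones. Finally, $h(0)=0$ and $\nabla h(0)=0$ give the two bounds on $h$. $\square$

### 4.3 Analysis of Arbitrary Methods

We add coordinates that make distant queries uninformative. Write
$$\mathbb R^d=\mathcal H\oplus Z_1\oplus\dots\oplus Z_{k+1},$$
where the dimensions $d_j$ of $Z_j$ will be chosen later. Let $W(\zeta)=Q_1(\zeta_1,\dots,\zeta_{k+1})$.

Fix a convex $C^2$ function $\varphi$ on $[0,1]$ that equals $\max\{s,1-s\}$ outside $(\frac13,\frac23)$. On the nonnegative quadrant put
$$G(a,b)=(a+b)\,\varphi\big(a/(a+b)\big),\qquad G(0,0)=0 .$$
This perspective function is convex. It equals $a$ when $a\ge2b$, and $b$ when $b\ge2a$. Its partial derivatives therefore lie in $[0,1]$, and $\max\{a,b\}\le G\le a+b$. Set
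$$\Phi(\xi,\zeta)=G\big(h(\xi),W(\zeta)\big).$$

The function $\Phi$ is convex, with minimum $0$ at the origin. It is $L_0$-smooth for an absolute constant $L_0\ge1$. Indeed, $\|\nabla^2G\|=O(1/(a+b))$ by homogeneity, while $\|\nabla h\|^2+\|\nabla W\|^2\le4(h+W)$. So the chain rule bounds the local Lipschitz constant of $\nabla\Phi$ wherever $h+W>0$. On the convex set $h+W=0$, the gradient is continuous and vanishes.

Fix $U\in\{U_+,U_-\}$ and let $o=U1$. Put $V_0=\{0\}$ and
$$V_t=U\operatorname{span}\{\lambda,\dots,\lambda^t\}\oplus Z_1\oplus\dots\oplus Z_t .$$
For $1\le t\le k+1$, let $\zeta_t$ be the component of $u\in\mathbb R^d$ in $Z_t$, and let $e$ be its component orthogonal to $V_{t-1}\oplus Z_t$. Call $u$ *$t$-regular* if $\|e\|\le\gamma\|\zeta_t\|$. In that case the $\mathcal H$-component of $o+u$ has the form
$$\xi=Up+e_0,\qquad p\in\mathcal P_{t-1},\quad p(0)=1,\quad\|e_0\|\le\gamma\|\zeta_t\|. \tag{4.8}$$

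**Lemma 4.3.** *For all sufficiently small $\gamma>0$, independently of the $d_j$, the following holds. If $t\le k$ and $u$ is $t$-regular, then $\nabla\Phi(o+u)\in V_t$. Moreover, $\Phi$ has the same value and gradient at $o+u$ and at $o+P_{V_t}u$, where $P_{V_t}$ is the orthogonal projection.*

*Proof.* By equivalence of norms, choose $\tau'\in(0,\tau]$ with $\tau'\|p\|\le\frac\tau4\|c(p)\|_\infty$ on $\mathcal P$. Let $\gamma\le\tau'/6$. By (4.7), $\nabla W\in Z_1\oplus\dots\oplus Z_t$. There are two cases in (4.8).

Suppose $\|e_0\|\le\tau'\|p\|$. Then $\xi$ lies in the cone associated with $U$. We have $c_j(p)=0$ for $j\ge t$, and $\|c(U^Te_0)\|_\infty\le\frac\tau4\|c(p)\|_\infty$. So (4.7) applies to every coordinate $j\ge t$ of $c(U^T\xi)$. Thus $\nabla h(\xi)$ lies in the span of $U(\lambda\pi_j)$, $j<t$, which is contained in $V_t$.

Suppose instead $\|e_0\|>\tau'\|p\|$. Then
$$h(\xi)\le\|\xi\|^2\le(2\gamma/\tau')^2\|\zeta_t\|^2\le W/2 .$$
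So the coefficient of $\nabla h$ in $\nabla\Phi$ is zero. In both cases $\nabla\Phi(o+u)\in V_t$.

Every point of the segment from $u$ to $P_{V_t}u$ is $t$-regular, and the segment is orthogonal to $V_t$. Hence $\Phi(o+\cdot)$ is constant on it. The gradients at its ends agree by (1.3). $\square$

**Proposition 4.1.** *Assume (4.3) and fix $P\ge1$. For all sufficiently large $d$ and every randomized method with $k$ rounds of at most $P$ calls, there are a convex $L_0$-smooth $f$ on $\mathbb R^d$ and two starting points with the following properties. The points are $\delta$ apart and within distance $1$ of a minimizer. With probability at least $0.7$, either an output has error greater than $\alpha/256$, or the outputs are more than $(e^m/6-2)\delta$ apart. For $(l,m)=(1,4)$, the first alternative alone has probability at least $0.7$.*

*Proof.* **One run.** Let $O$ be a uniformly random orthogonal matrix. First suppose that the starting point $x_0$ is independent of $O$, and that $f(x)=\Phi(o+O^T(x-x_0))$. Write each query as $x_0+Ou$. Treat the output as a query of round $k+1$.

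Consider a modified oracle that answers in round $t$ with
$$\Phi(o+P_{V_t}u)\qquad\text{and}\qquad OP_{V_t}\nabla\Phi(o+P_{V_t}u).$$
These answers depend on $O$ only through $O|_{V_t}$. In the modified run, the queries of round $t$ are therefore determined by the seed, $x_0$ and $O|_{V_{t-1}}$. Conditionally on these, the component of $u$ in $V_{t-1}^\perp$ is uniform on a sphere.

If the radius is zero, then $u$ is $t$-regular. Otherwise
$$\mathbb E\,\frac{\|e\|^2}{\|e\|^2+\|\zeta_t\|^2}\le\frac{2n+d_{t+1}+\dots+d_{k+1}}{d_t}.$$
Choose $d_{k+1},d_k,\dots,d_1$ large, in this order. Markov's inequality and a union bound show that, with probability at least $0.9$, every query of every round $t$ is $t$-regular. On this event, Lemma 4.3 and induction show that the modified run is the true run. Enlarging $d_1$ covers all larger dimensions.

**Two runs.** Draw $c\sim N(0,100I)$ independently of $O$, and set
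$$f(x)=\Phi(O^T(x-c)),\qquad x_0^\pm=c+OU_\pm1 .$$
For either sign, $f(x)=\Phi(U_\pm1+O^T(x-x_0^\pm))$. Since $\|U_\pm1\|\le1$, the law of $(O,x_0^\pm)$ is within total variation $0.05$ of the law of the independent pair $(O,c)$. Each run is thus regular throughout with probability at least $0.85$. Both are regular with probability at least $0.7$.

**Separation.** On that event, suppose both outputs have $\Phi\le\alpha/256$. Then $W\le1$, so $\|\zeta_{k+1}\|\le2$ by (4.6). By (4.8), their $\mathcal H$-components are
$$\xi_\pm=U_\pm p_\pm+e_\pm,\qquad p_\pm\in\mathcal P_k,\quad p_\pm(0)=1,\quad\|e_\pm\|\le2\gamma .$$
The norm is bounded away from zero on $\{p:p(0)=1\}$. So $\xi_\pm\in\mathcal C_\pm$ if $\gamma$ is small enough. Then $h\le\Phi$, (4.6) and $\tau n\le1$ give
$$\phi_0(p_\pm+U_\pm^Te_\pm)\le\alpha/128 .$$
The function $\sqrt{2\phi_0}$ is $1$-Lipschitz, so $\phi_0(p_\pm)\le\alpha/64$ if $\gamma\le\sqrt\alpha/40$.

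For $(l,m)=(1,4)$ this contradicts Lemma 4.1(b). In general, that lemma and (4.5) give
$$\|\xi_+-\xi_-\|\ge(e^m/6-1)\delta-4\gamma>(e^m/6-2)\delta$$
if $4\gamma<\delta$. All conditions on $\gamma$ are independent of the $d_j$, so $\gamma$ can be fixed first. Averaging over $(O,c)$ produces a fixed instance. $\square$

### 4.4 Round Complexity

**Theorem 4.1.** *Let $\kappa\ge1$, $M\ge2$ and $0<\delta\le R/\kappa$. Suppose that a randomized method is $(\varepsilon,\delta,M)$-reproducible for $A=0$ in every dimension. Suppose it uses $k\ge1$ rounds of at most $P$ calls, with $k$ and $P$ independent of the dimension. Then $k\ge c\,\mathcal N$ for an absolute constant $c>0$.*

*Proof.* Rescale the instance of Proposition 4.1 to $(L_fR^2/L_0)f(\cdot/R)$. Since $n\le3k$, its error threshold is at least
$$\frac{c_1\kappa l}{mk^2}\,\varepsilon,\qquad c_1=\frac1{256\cdot1152\cdot9L_0}.$$
Apply the proposition with $(l,m)=(1,4)$ and a sufficiently small separation of the starting points. This gives $k^2>c_1\kappa/4$.

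Now take
$$m=\lceil\ln(6M+12)\rceil\ge4,\qquad l=\Big\lceil\frac{mk^2}{c_1\kappa}\Big\rceil .$$
The first step implies $m\le4l$ and $l\le2mk^2/(c_1\kappa)$. The error threshold is at least $\varepsilon$, and $e^m/6-2\ge M$. Proposition 4.1 therefore contradicts reproducibility unless $l>k$ or $\delta/R>e^{-2l}/(9n)$.

If $l>k$, then $k>c_1\kappa/(2m)$.

Otherwise $\ell<2l+\ln(27k)$. We have $27k\le\sqrt{\kappa l}$ and $\ln\kappa\le\ell$, so $\ell<5l$. This gives $k^2>c_1\kappa\ell/(10m)$.

Since $m=O(\ln M)$, the theorem follows. $\square$

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, suppose $\|A\|^2/\mu_g\le L_f$. Among methods with dimension-independent numbers of rounds and calls, the optimal number of rounds is $\Theta(\mathcal N)$. For constant $M$ it is $\Theta(\min\{\kappa,\sqrt{\kappa\ell}\})$.*

*Proof.* Combine Theorems 3.1 and 4.1, using $\chi\le\kappa$. $\square$

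**Remark 4.1.** The two theorems also give the price of full acceleration. Fix $\vartheta\in(0,1]$ and a $\delta$ allowed by Theorem 3.1. With $M=4(R/\delta)^\vartheta$, we obtain deviation $4R(\delta/R)^{1-\vartheta}$ in $O(\sqrt\chi+\sqrt{\kappa/\vartheta})$ rounds, which is the rate $O(1/k^2)$ with no logarithm. Conversely, a method covered by Theorem 4.1 with $k\le C\sqrt\kappa$ must have $\ln M\ge c_C\min\{\ell,\sqrt\kappa\}$.

**Corollary 4.2.** *Let $N\ge3$ and $0<\delta\le R/N$. Consider gradient descent with step $1/L_f$ on a convex $L_f$-smooth function, started within distance $R$ of a minimizer. Among methods with dimension-independent numbers of rounds and calls, computing $x_N$ to within $\delta/2$ with probability $3/4$ takes $\Theta(\min\{N,\sqrt{N\ell}\})$ rounds.*

*Proof.* The iterates stay within $2R$ of $x_1$, and $\ln N\le\ell$. Theorem 2.2 or direct execution gives the upper bound.

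For the lower bound, $x_N$ is a nonexpansive function of $x_1$, and its error is at most $L_fR^2/N$. By (1.4), a method that approximates it as stated is $(3L_fR^2/N,\delta,2)$-reproducible. Apply Theorem 4.1 with $\kappa=N/3$. $\square$

## 5 Applications on Image Deblurring

Let $\mathcal K$ be a blur operator, $D$ the discrete gradient and $Y$ a product of unit discs. The Gaussian noise model of [1] is
$$F(x)=\frac\varrho2\|\mathcal Kx-b\|^2+\max_{y\in Y}\Big\{\langle Dx,y\rangle-\frac{\mu_g}2\|y\|^2\Big\}.$$
Both $y(x)$ and the update (3.3) are pixelwise projections. The data term can also be moved into the dual component, because
$$\frac\varrho2\|\mathcal Kx-b\|^2=\max_u\Big\{\sqrt{\varrho\mu_g}\,\langle\mathcal Kx-b,u\rangle-\frac{\mu_g}2\|u\|^2\Big\}.$$
After this change, $f=0$ and $\|A\|^2/\mu_g\le\Lambda:=\|D\|^2/\mu_g+\varrho\|\mathcal K\|^2$. By Lemma 3.1, one sequential stage with $\eta=1/(4\Lambda)$ gives
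$$F(p)-F^*\le\frac{4\Lambda R^2}{n(n+1)},$$
and $p$ is $3$-Lipschitz in the starting image. The salt-and-pepper model is handled in the same way, provided that both of its dual blocks are made strongly convex.

These models thus admit full acceleration with bounded sensitivity. The cost in Theorem 4.1 arises when a smooth term is available only through values and gradients, as for a black-box convex regularizer. In that case Theorem 3.1 confines the additional cost to this term.

## 6 Discussions

Applying Nesterov's scheme to a whole trajectory transfers its speed to a stable iteration. For $\delta\le R/(\kappa+\chi)$, the resulting number of rounds has the optimal dependence on $\kappa$, $\delta$ and $M$ whenever the coupling term does not dominate.

Several questions remain open.

- With one call per round, $A=0$ and constant $M$, the complexity lies between $\min\{\kappa,\sqrt{\kappa\ell}\}$ and $\min\{\kappa,\ell\sqrt\kappa\}$, up to constants. We do not close this gap, and our method uses more calls in total than that of [10].
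- We prove no lower bound for the term $\sqrt\chi$.
- The dimension required in Section 4 is very large and is not optimized.
- The method of Theorem 3.1 is tuned to a prescribed $\delta$. We do not claim that one method is optimal at all scales simultaneously.
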